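# Regularity of a Class of Minimal Time Functions in Hilbert Spaces: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T(x)$ be the value of the problem
$$\text{minimize}\quad\{t\ge 0:\ S\cap(x+tF)\neq\emptyset\}$$
in a Hilbert space. The closed target $S$ is $\varphi$-proximally smooth, and the closed bounded velocity set $F$ is $\gamma$-strictly convex with $0\in\operatorname{int}F$. Colombo and Wolenski proved that $T(\cdot)$ is of class $\mathcal C^1$ near $S$ and outside it, provided $S$ or $F$ has a $\mathcal C^1$ boundary. We give a short proof, valid on the whole region $\{x\notin S:\varphi T(x)<\gamma\}$. It uses the density of proximal subgradients and one quadratic inequality. On the same region, that inequality makes the gradient locally Lipschitz if the boundary is $\mathcal C^{1,+}$, and makes $T(\cdot)$ locally semiconvex even if neither boundary is smooth.

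## 1. Introduction

Throughout, $H$ is a real Hilbert space, $S\subseteq H$ is a nonempty closed set, and $F\subseteq H$ is a closed bounded convex set with $0\in\operatorname{int}F$. The least time needed to steer $x$ to $S$ with velocities in $F$ is
$$T(x):=\inf\{t\ge0:\ S\cap(x+tF)\ne\emptyset\}.$$
The points of $S$ reached in this time are the *$F$-projections* of $x$. When $F$ is the closed unit ball $\overline{\mathbb B}$, one recovers the distance $d_S(\cdot)$ and the metric projection, whose regularity is described in [5, 15].

Colombo and Wolenski [7, Theorem 5.14] treated a $\varphi$-proximally smooth target and a $\gamma$-strictly convex $F$, one of which has a $\mathcal C^1$ boundary. They proved that $T(\cdot)$ is $\mathcal C^1$ on $\{0<T\le\bar r\}$, and computed its gradient, whenever
$$0<\varphi\bar r<\min\Big\{\frac{\gamma}{\|F\|\,\|F^\circ\|},\ \frac1{\|F\|}\Big\}.\tag{1}$$
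Here $F^\circ$ is the polar of $F$ and $\|A\|:=\sup_{a\in A}\|a\|$. If $F$ is $\mathcal C^{1,+}$, they obtained that $T(\cdot)$ is $\mathcal C^{1,+}$ there as well. Their proof first constructs the $F$-projection, by midpoint estimates for $S$ and $F$. It then establishes the Hölder continuity of this map, and reaches the subgradients of $T(\cdot)$ through the normal cones of its level sets.

We briefly recall the later work. Goncharov and Pereira [8, 9] developed the theory under local curvature conditions, again passing from the existence and continuity of the projection to the smoothness of $T(\cdot)$. Well-posedness in Banach spaces is studied in [6, 12, 13], and general subgradient formulas are given in [10, 14]. The balance between a weakly convex and a strongly convex set, with sharp constants, is a theme of [16, 11, 1].

Our contribution is a simpler proof, and we claim no priority for the statements. We construct the subgradient first and read off the projection from it, in three steps.

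1. A proximal subgradient at $x\notin S$ forces the $F$-projection of $x$ to exist.
2. The subgradients on the dense set where they exist obey a quadratic inequality with *uniform* constants.
3. That inequality passes to weak limits, so subgradients exist throughout the region $\{x\notin S:\varphi T(x)<\gamma\}$.

The continuity of the projection and the smoothness of $T(\cdot)$ follow from the same inequality. We need no midpoint estimates, no sum rule for limiting subgradients, no normal cones to level sets, and none of the theory of proximally smooth sets. Since $\|F\|\,\|F^\circ\|\ge1$, our region contains the one given by (1).

The ingredients have precedents. The first step is classical for $d_S(\cdot)$ (see [2] and [4, Chapter 1, Theorem 6.1]), and results of this kind for minimal time functions appear in [6, 13]. Arguing from a dense set of good points is in the spirit of [5]. The quadratic inequality refines the computation in [7, Proposition 5.9]: we compare points on different levels, and complete the square where [7] invokes the Hölder continuity of the projection.

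Section 2 fixes the notation. Section 3 carries out the first step, for an arbitrary closed target. Section 4 contains the main results, and Section 5 collects examples and remarks that are not used in their proofs.

## 2. Preliminaries

### 2.1. Background in variational analysis

A vector $\zeta$ belongs to the *proximal normal cone* $N^p_S(s)$ if, for some $\sigma\geq 0$, one has $\langle\zeta,s'-s\rangle\le\sigma\|s'-s\|^2$ for all $s'\in S$ near $s$. For the convex set $F$ this is the usual normal cone $N_F$. A vector $\zeta$ belongs to the *proximal subgradient* $\partial_pf(x)$ if, for some $\sigma\geq 0$,
$$f(x+h)\ge f(x)+\langle\zeta,h\rangle-\sigma\|h\|^2\qquad\text{for all small }h.\tag{2}$$
Replacing the quadratic errors by errors of order $o(\|\cdot\|)$ gives the Fréchet objects $N^f_S$ and $\partial_f$. The Clarke gradient is denoted by $\partial_c$.

Apart from elementary convex analysis and the weak compactness of closed bounded convex sets, our only tool is the following general fact [4, Chapter 1, Theorem 3.1].

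**Density Theorem.** *If $f:H\to\mathbb R$ is lower semicontinuous, then $\{x:\partial_pf(x)\ne\emptyset\}$ is dense in $H$.*

### 2.2. The gauge and the minimal time function

Fix $L,M>0$ with $L^{-1}\overline{\mathbb B}\subseteq F\subseteq M\overline{\mathbb B}$. The gauge $\rho(z):=\inf\{t>0:z\in tF\}$ is sublinear and satisfies $\|z\|/M\le\rho(z)\le L\|z\|$. For $z\neq0$ and $v:=z/\rho(z)$, sublinearity gives
$$\xi\in\partial\rho(z)\iff\max_{w\in F}\langle\xi,w\rangle=\langle\xi,v\rangle=1.\tag{3}$$
Any such $\xi$ lies in $N_F(v)$ and satisfies $1/M\le\|\xi\|\le L$.

We have $T(x)=\inf_{s\in S}\rho(s-x)$, and we write $\Pi(x)$ for the set of minimizers, which may be empty. Subadditivity gives $T(y)\le T(x)+\rho(x-y)$, so $T(\cdot)$ is Lipschitz of rank $L$. It vanishes exactly on $S$.

### 2.3. Assumptions on the data

**Definition 2.1.** Let $\varphi\ge0$ and $\gamma>0$. We call $S$ *$\varphi$-proximally smooth* if
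$$\langle\zeta,s'-s\rangle\le\varphi\|\zeta\|\,\|s'-s\|^2\qquad\forall s,s'\in S,\ \zeta\in N^p_S(s).\tag{4}$$
We call $F$ *$\gamma$-strictly convex* if
$$\langle\xi,v'-v\rangle\le-\gamma\|\xi\|\,\|v'-v\|^2\qquad\forall v,v'\in F,\ \xi\in N_F(v).\tag{5}$$

Definitions 5.1 and 5.2 of [7] involve two normal vectors. Taking one of unit length and the other zero gives (4) and (5), which are the forms used in the proof of [7, Theorem 5.6]. Section 5.2 shows that the other natural normalization is also covered.

**Definition 2.2.** A closed set $A$ has a *continuous* (resp. *locally Lipschitz*) *normal* if, near each of its boundary points, there is a continuous (resp. Lipschitz) field $\nu$ of unit vectors on $\operatorname{bdry}A$ such that $N^p_A(a)\subseteq[0,\infty)\,\nu(a)$.

This holds when $A$ is of class $\mathcal C^1$ (resp. $\mathcal C^{1,+}$), that is, when locally $A=\{f\le0\}$ with $Df$ continuous (resp. Lipschitz) and nonzero on the boundary. Indeed, if $\langle Df(a),h\rangle<0$, then $a+th\in A$ for small $t>0$, so $\langle\zeta,h\rangle\le0$ for every $\zeta\in N_A^p(a)$. One can therefore take $\nu=Df/\|Df\|$.

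## 3. From subgradients to $F$-projections

In this section $S$ is only assumed to be closed.

**Proposition 3.1.** *Let $F$ be $\gamma$-strictly convex, $x\notin S$, and $\zeta\in\partial_pT(x)$. Then $\Pi(x)$ consists of a single point $s$, and*
$$\zeta\in N_S^p(s)\cap\big(-\partial\rho(s-x)\big).$$

**Proof.** Put $r:=T(x)>0$. For $w\in F$ and $t>0$ we have $T(x-tw)\le r+t$. Comparing with (2) and letting $t\downarrow0$ gives $\langle-\zeta,w\rangle\le1$. Now let $s_k\in S$ be any sequence with $r_k:=\rho(s_k-x)\to r$, and put $v_k:=(s_k-x)/r_k\in F$. For $0<t<r$ we have $T(x+tv_k)\le r_k-t$. Hence (2) yields, for all small $t>0$ and all $k$,
$$\langle-\zeta,v_k\rangle\ge1-\frac{r_k-r}{t}-\sigma M^2t.$$
Letting $k\to\infty$ and then $t\downarrow0$ shows that $\langle-\zeta,v_k\rangle\to1$. Thus the maximum of $\langle-\zeta,\cdot\rangle$ on the weakly compact set $F$ equals $1$.

Fix a maximizer $v$. Then $0\ne-\zeta\in N_F(v)$, and (5) gives
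$$\gamma\|\zeta\|\,\|v_k-v\|^2\le\langle-\zeta,v-v_k\rangle\to0.$$
So every minimizing sequence converges to $s:=x+rv$. Since $S$ is closed, $\Pi(x)=\{s\}$, and $-\zeta\in\partial\rho(s-x)$ by (3).

Finally, $T(x+s'-s)\le\rho(s-x)=r$ for every $s'\in S$. Taking $h=s'-s$ in (2) gives $\langle\zeta,s'-s\rangle\le\sigma\|s'-s\|^2$ for $s'$ near $s$. $\square$

## 4. Results for proximally smooth $S$

Set
$$U:=\{x\notin S:\ \varphi T(x)<\gamma\},\qquad U_R:=\{x:\ 0<T(x)<R\}.$$
Then $U$ is the union of the open sets $U_R$ with $\varphi R<\gamma$.

### 4.1. A quadratic inequality

**Proposition 4.1.** *Let $S$ be $\varphi$-proximally smooth and $F$ be $\gamma$-strictly convex, and let $R>0$ satisfy $\varphi R<\gamma$. There are constants $c,C>0$ such that*
$$T(y)\ge T(x)+\langle\zeta,y-x\rangle+c\|s'-s\|^2-C\|y-x\|^2\tag{6}$$
*whenever $x,y\in U_R$, $s\in\Pi(x)$, $s'\in\Pi(y)$, and $\zeta\in N^p_S(s)\cap(-\partial\rho(s-x))$.*

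**Proof.** Write $s=x+rv$ and $s'=y+tv'$, where $r=T(x)$, $t=T(y)$ and $v,v'\in F$. By (3), $\langle\zeta,v\rangle=-1$ and $-\zeta\in N_F(v)$. Hence, by (4) and (5),
$$
\begin{aligned}
t-r-\langle\zeta,y-x\rangle&=t\langle\zeta,v'-v\rangle-\langle\zeta,s'-s\rangle\\
&\ge\|\zeta\|\big(\gamma t\|v'-v\|^2-\varphi\|s'-s\|^2\big).
\end{aligned}\tag{7}
$$
Put $u:=s'-s$ and $h:=y-x+(t-r)v$. Then
$$t(v'-v)=u-h,\qquad\|h\|\le(1+LM)\|y-x\|.$$
Choose $\varepsilon\in(0,1)$ so that $\delta:=(1-\varepsilon)\gamma/R-\varphi>0$. Since $t<R$ and $\|u-h\|^2\ge(1-\varepsilon)\|u\|^2-\|h\|^2/\varepsilon$, the last factor in (7) satisfies
$$\frac\gamma t\|u-h\|^2-\varphi\|u\|^2\ \ge\ \delta\|u\|^2-\frac{\gamma}{\varepsilon R}\|h\|^2 .$$
As $1/M\le\|\zeta\|\le L$, we obtain (6) with $c=\delta/M$ and $C=\gamma L(1+LM)^2/(\varepsilon R)$. $\square$

### 4.2. The $F$-projection, subgradients, and semiconvexity

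**Theorem 4.2.** *Let $S$ be $\varphi$-proximally smooth and $F$ be $\gamma$-strictly convex. Then:*

*(a) for each $x\in U$, the set $\Pi(x)$ consists of a single point $\pi(x)$, and*
$$\partial_pT(x)=N_S^p(\pi(x))\cap\big(-\partial\rho(\pi(x)-x)\big)\ne\emptyset;\tag{8}$$

*(b) $\pi(\cdot)$ is locally Hölder continuous on $U$ with exponent $1/2$;*

*(c) $T(\cdot)$ is locally semiconvex on $U$, and $\partial_pT=\partial_fT=\partial_cT$ there.*

**Proof.** Fix $R$ with $\varphi R<\gamma$. It suffices to argue on $U_R$.

(a) The set $E:=\{x\in U_R:\partial_pT(x)\ne\emptyset\}$ is dense in $U_R$ by the Density Theorem. Given $x\in U_R$, take $x_k\in E$ with $x_k\to x$, and $\zeta_k\in\partial_pT(x_k)$. Since $\|\zeta_k\|\le L$, we may assume that $\zeta_k$ converges weakly to some $\zeta$. By Propositions 3.1 and 4.1,
$$T(y)\ge T(x_k)+\langle\zeta_k,y-x_k\rangle-C\|y-x_k\|^2\qquad\forall y\in E.$$
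Let $k\to\infty$, and then use the density of $E$ and the continuity of $T(\cdot)$, to get
$$T(y)\ge T(x)+\langle\zeta,y-x\rangle-C\|y-x\|^2\qquad\forall y\in U_R.\tag{9}$$
Thus $\zeta\in\partial_pT(x)$, and so $E=U_R$.

Proposition 3.1 now shows that $\Pi$ is a singleton at every point of $U_R$, and gives "$\subseteq$" in (8). Consequently (6) applies to all $x,y\in U_R$, which gives "$\supseteq$".

(b) By (6) and (8), for $x,y\in U_R$,
$$c\|\pi(y)-\pi(x)\|^2\le2L\|y-x\|+C\|y-x\|^2.$$

(c) By (9), the function $T+C\|\cdot\|^2$ has, at each point of $U_R$, an affine minorant on $U_R$ that is exact at that point. It is therefore convex on every ball contained in $U_R$, which is the asserted semiconvexity. The three subgradients of a continuous convex function coincide (see [3, Proposition 2.2.7] for $\partial_c$), and subtracting $C\|\cdot\|^2$ translates each of them by $-2Cx$. $\square$

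### 4.3. Differentiability

The next result contains [7, Theorem 5.14] and the remark that follows it.

**Theorem 4.3.** *Let $S$ be $\varphi$-proximally smooth and $F$ be $\gamma$-strictly convex.*

*(a) If $S$ or $F$ has a continuous normal, then $T(\cdot)$ is of class $\mathcal C^1$ on $U$, and*
$$\{DT(x)\}=N_S^p(\pi(x))\cap\big(-\partial\rho(\pi(x)-x)\big)\qquad\forall x\in U.$$

*(b) If $S$ or $F$ has a locally Lipschitz normal, then $\pi(\cdot)$ and $DT(\cdot)$ are locally Lipschitz on $U$.*

**Proof.** Both assertions are local, so we work in a small ball contained in some $U_R$ with $\varphi R<\gamma$, on which $T(\cdot)$ is bounded away from $0$.

(a) By Theorem 4.2, the maps $\pi(x)$ and $v(x):=(\pi(x)-x)/T(x)$ are continuous. They take values in $\operatorname{bdry}S$ and $\operatorname{bdry}F$ respectively, because (8) and (3) provide nonzero normals at these points. Put $n(x):=\nu(\pi(x))$ if the hypothesis concerns $S$, and $n(x):=-\nu(v(x))$ if it concerns $F$.

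By (8) and (3), every $\zeta\in\partial_pT(x)$ is a positive multiple of $n(x)$ with $\langle\zeta,v(x)\rangle=-1$. The nonempty set $\partial_pT(x)$ therefore consists of the single vector
$$g(x):=-\frac{n(x)}{\langle n(x),v(x)\rangle}.\tag{10}$$
The denominator has modulus $1/\|g(x)\|\ge1/L$, and $g$ is continuous. Applying (6) to the pairs $(x,y)$ and $(y,x)$ gives
$$-C\|y-x\|^2\le T(y)-T(x)-\langle g(x),y-x\rangle\le\langle g(y)-g(x),y-x\rangle+C\|y-x\|^2 .$$
Hence $T(\cdot)$ is Fréchet differentiable with $DT=g$.

(b) Now $\nu$ is Lipschitz, so (10) provides a constant $K$ with
$$\|g(y)-g(x)\|\le K\big(\|\pi(y)-\pi(x)\|+\|y-x\|\big).\tag{11}$$
Adding the inequalities (6) for $(x,y)$ and $(y,x)$, and using (11), we find
$$
\begin{aligned}
2c\|\pi(y)-\pi(x)\|^2&\le\langle g(y)-g(x),y-x\rangle+2C\|y-x\|^2\\
&\le K\|\pi(y)-\pi(x)\|\,\|y-x\|+(K+2C)\|y-x\|^2 .
\end{aligned}
$$
This quadratic inequality bounds the ratio $\|\pi(y)-\pi(x)\|/\|y-x\|$. So $\pi$ is Lipschitz on the ball, and by (11) so is $g$. $\square$

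**Remark.** If $\rho$ is differentiable away from the origin, the formula in (a) reads $DT(x)=-D\rho(\pi(x)-x)$. Theorem 4.2 contains [7, Theorem 5.10]. It also gives local semiconvexity on $U$ without the Lipschitz selection of $\Pi$ assumed in [7, Proposition 5.13].

## 5. Examples and remarks

### 5.1. Sharpness

1) Let $F=\overline{\mathbb B}$ and $S=\{s:\|s\|\ge1\}$. Then (4) and (5) hold with $\varphi=\gamma=1/2$, and $T(x)=1-\|x\|$ on the unit ball. At the origin, $\varphi T=\gamma$, the projection is the whole sphere, and $T(\cdot)$ is not differentiable. Thus the inequality defining $U$ cannot be relaxed.

2) For $F=\overline{\mathbb B}$ and $S=\{0\}$, one has $DT(x)=x/\|x\|$. The $\mathcal C^{1,+}$ regularity of $T(\cdot)$ must therefore be understood locally, as in Theorem 4.3(b).

### 5.2. The normalization of the constants

The definitions in [7] require, for $\zeta_i\in N_S^p(s_i)$ and $\xi_i\in N_F(v_i)$ of norm at most one,
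$$\langle\zeta_2-\zeta_1,s_2-s_1\rangle\ge-\varphi\|s_2-s_1\|^2,\tag{12}$$
$$\langle\xi_2-\xi_1,v_2-v_1\rangle\ge\gamma\|v_2-v_1\|^2.\tag{13}$$
Clearly (13) cannot be meant to include $\xi_1=\xi_2=0$. Allowing exactly one of the two vectors to vanish gives (5). One may instead impose (13) only for unit vectors. The following classical facts (compare [15, 16]) show that both constants are then halved, so that $U$ is unchanged and our theorems still apply.

**Proposition 5.1.** *(a) If (12) holds for normals of norm at most one, then (4) holds with $\varphi/2$.*

*(b) If (13) holds for unit normals, then (5) holds with $\gamma/2$.*

**Proof.** (a) Let $n\in N_S^p(s)$ be a unit vector, let $t>0$ satisfy $t\varphi<1$, and put $z:=s+tn$. Suppose $d_S(z)<t$. By the Density Theorem and Proposition 3.1 for the ball, there are points $z_k\to z$ having nearest points $w_k\in S$, with $\|z_k-w_k\|<t$. Applying (12) to $n$ and $(z_k-w_k)/t\in N_S^p(w_k)$ gives
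$$(1-t\varphi)\|w_k-s\|\le\|z_k-z\|.$$
Hence $w_k\to s$ and $d_S(z)=t$, a contradiction. So $\|s'-s-tn\|\ge t$ for all $s'\in S$, that is, $\langle n,s'-s\rangle\le\|s'-s\|^2/(2t)$. Now let $t\uparrow1/\varphi$, where $1/0=\infty$.

(b) Let $n\in N_F(v)$ be a unit vector and $v'\in F$. Put $a:=1/\gamma$ and $b:=v-an$, and let $P$ be the orthogonal projection onto the span of $n$ and $v'-v$. The weakly continuous function $\|P(\cdot-b)\|$ attains its maximum $\lambda\ge a$ over $F$ at some $w$. Then $m:=P(w-b)/\lambda$ is a unit vector in $N_F(w)$, and $P(w-v)=\lambda m-an$. By (13),
$$a\langle m-n,\lambda m-an\rangle\ge\|w-v\|^2\ge\|\lambda m-an\|^2 .$$
Expanding gives $a(a-\lambda)(1-\langle m,n\rangle)\ge(\lambda-a)^2$, so $\lambda=a$. Therefore $\|v'-v+an\|\le a$, which is (5) with $\gamma/2$. $\square$

### 5.3. Level sets

The proof in [7] passes through the following formula [7, Theorem 3.1]; see also [10, 14]. We did not need it, but a brief version of the known argument is available from Section 3. Neither (4) nor (5) is assumed.

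**Proposition 5.2.** *Let $x\notin S$, $r:=T(x)$ and $S(r):=\{T\le r\}$. For $*=p$ and $*=f$,*
$$\partial_*T(x)=N^*_{S(r)}(x)\cap\Big\{\zeta:\max_{w\in F}\langle-\zeta,w\rangle=1\Big\}.$$

**Proof.** ($\subseteq$) Restricting the subgradient inequality to $S(r)$ shows that $\zeta$ is a normal. The maximum is computed in the first paragraph of the proof of Proposition 3.1, which does not use (5) and tolerates an error $o(\|h\|)$ in (2).

($\supseteq$) Let $y$ be near $x$, and put $\tau:=T(y)-r$. If $\tau\le0$, set $\theta:=\tau$ and choose $w\in F$ with $\langle\zeta,w\rangle=-1$. If $\tau>0$, take any $\theta\in(\tau,2\tau)$ and choose $w\in F$ with $y+(r+\theta)w\in S$. In both cases $z:=y+\theta w$ lies in $S(r)$, and
$$\|z-x\|\le(1+2LM)\|y-x\|,\qquad\langle\zeta,y-x\rangle-\theta\le\langle\zeta,z-x\rangle .$$
By normality, the last term is bounded above by $O(\|y-x\|^2)$ if $*=p$, and by $o(\|y-x\|)$ if $*=f$, uniformly in $\theta$. Letting $\theta\downarrow\tau$ when $\tau>0$ gives the subgradient inequality. $\square$
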